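# On the Price of Negatively Biased Losers in Fixed-Budget Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Shin, Rinaldo and Ramdas (2020) proved that sequential halving underestimates an arm conditionally on that arm not being chosen. We ask whether every loser can remain underestimated once we condition on *which* arm was chosen. This refinement fails for sequential halving, and under a fixed budget it rules out almost all of the benefit of adaptive sampling. For $K\ge3$ unit-variance Gaussian arms with means in $[0,1]$, an algorithm with this property has an error exponent less than twice that of uniform sampling on every instance, under the worst labeling of the arms. If the property is certified by the monotonicity condition of Shin et al., the exponent cannot exceed that of uniform sampling at all. Without that condition, the factor two is attained in the limit of many arms. We also show that the obstruction disappears in the fixed-confidence setting.

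## 1. Introduction

A best-arm identification experiment ends with a winner $\kappa$ and a sample mean $\hat\mu_k$ for each arm. Since the data were collected adaptively, these sample means are biased. Nie et al. (2018) and Shin et al. (2019) gave conditions that determine the sign of the marginal bias, and Wang et al. (2026) computed its leading term for stable index algorithms.

Shin et al. (2020) extended the sign results to arbitrary conditioning events through a monotonicity condition. For sequential halving (Karnin et al., 2013) and lil'UCB, they showed that $\hat\mu_k$ is positively biased given $\kappa=k$ and negatively biased given $\kappa\ne k$. The analyst, however, knows that $\kappa=j$ for a particular $j$. The simulations of Shin et al. (2020, Section 4.3 and Appendix B.2) condition on exactly these finer events, and they report a negative bias for the loser in every case. It is natural to expect a theorem behind this pattern, which we call the *loser sign rule*.

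A small example shows what can go wrong. Run sequential halving on three arms with budget $10$. Each arm is sampled once, the worst is dropped, and the other two are compared on two fresh samples each. Let arm 1 be uniform on $\{-2,4\}$, arm 2 be identically $0$, and arm 3 be uniform on $\{-3,-1\}$.

With probability $1/4$, arm 1 is dropped. Arm 2 then wins, and the expected error of $\hat\mu_3$ is $1/3$. Otherwise arm 3 is dropped, with error $+1$ (probability $1/4$) or $-1$ (probability $1/2$), and arm 2 wins the final with probability $1/4$. Hence $\mathbb P(\kappa=2)=7/16$ and

$$
\mathbb E[\hat\mu_3-\mu_3\mid\kappa=2]=\frac{16}{7}\Big[\frac14\cdot\frac13+\frac14\Big(\frac14-\frac12\Big)\Big]=\frac1{21}>0 .
$$

Arm 3 is a *spoiler*: its good luck removes the strongest rival of arm 2.

We show that no efficient fixed-budget algorithm can avoid spoilers. The first three contributions below concern unit-variance Gaussian arms with means in $[0,1]$. Exponents are taken as the budget grows with $K$ fixed, under the worst labeling of the arms. With $\Delta$ the gap between the two largest means, uniform sampling has exponent $\Delta^2/(4K)$.

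- Theorem 2 shows that the loser sign rule caps the exponent at $\Delta^2/\big(2(1+\sqrt{K-1})^2\big)$ on every instance, however poor the remaining arms are. An algorithm that exceeds the cap on even one instance overestimates some loser, at some mean vector, by an amount that does not vanish with the budget.
- Theorem 4 shows that under the monotonicity condition of Shin et al. (2020), imposed for the events $\{\kappa=j\}$, the best exponent is exactly $\Delta^2/(4K)$ for every $K$ and every instance.
- Theorem 5 constructs an algorithm that obeys the loser sign rule exactly at all large budgets and has exponent at least $(1-O(K^{-1/3}))\Delta^2/(2K)$. Thus Theorem 2 is sharp as $K\to\infty$.
- Section 4 exhibits nonvanishing sign reversals for sequential halving and successive rejects. It also gives a fixed-confidence algorithm for sub-Gaussian arms that obeys the rule and has the usual gap-dependent sample complexity.

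To our knowledge, these are the first lower bounds on identification error that assume only the sign of a bias. Existing fixed-budget lower bounds compare algorithms with a complexity measure or a static oracle (Carpentier and Locatelli, 2016; Degenne, 2023; Goldberger, 2026), or constrain the sampling frequencies (Barrier et al., 2023). Without the sign rule no bound like ours can hold. Successive rejects (Audibert et al., 2010) beats uniform sampling by a factor of order $K/\log K$ on some instances, and Imbens et al. (2025) give designs that beat it on all instances.

Section 2 describes the model, Section 3 states the main results, and Section 4 applies them. Section 5 lists what remains open. All proofs are in the Appendix.

## 2. The Fixed-Budget Bandit Model

### 2.1 Algorithms and Reward Tables

There are $K\ge3$ arms. Unless stated otherwise, arm $k$ has distribution $N(\nu_k,1)$, and $\mathbb P_\nu,\mathbb E_\nu$ refer to the mean vector $\nu$. We write $\Phi$ and $\varphi$ for the standard normal CDF and density, and $\bar\Phi=1-\Phi$.

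We use the tabular model of Shin et al. (2019, 2020). The $i$-th draw from arm $k$ returns entry $X_{i,k}$ of a table with independent entries. An independent variable $W$ holds all external randomness.

An *algorithm with budget $T$* reads each column from the top, deciding what to read next from $W$ and the entries seen so far. On every table it reads $N_k\ge1$ entries of column $k$, with $\sum_kN_k\le T$, and returns a winner $\kappa\in[K]$. The sample mean $\hat\mu_k$ averages all $N_k$ entries.

### 2.2 Conditional Biases and Error Exponents

The bias of arm $k$ given the winner $j$ is

$$
b_{jk}(\nu):=\mathbb E_\nu[\hat\mu_k-\nu_k\mid\kappa=j].
$$

If $\mathbb P_\nu(\kappa=j)=0$ for one $\nu$, then this holds for all $\nu$, and we set $b_{jk}=0$.

**Definition 1.** The *spoiler bias* of an algorithm is

$$
\beta:=\max_{j\ne k}\ \sup_{\nu\in[0,1]^K}\max\{b_{jk}(\nu),0\}.
$$

The algorithm obeys the *loser sign rule* if $\beta=0$.

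An *instance* is a vector $\mu$ with $1\ge\mu_1>\mu_2\ge\dots\ge\mu_K\ge0$. Put $\Delta_k=\mu_1-\mu_k$ and $\Delta=\Delta_2$. Let $e_T(\mu)$ be the largest probability of missing the best arm, over all assignments of these means to the arms. Without this maximum, always returning arm 1 would make no errors.

For a sequence of algorithms indexed by $T$, let $\underline I(\mu)$ and $\overline I(\mu)$ be the lower and upper limits of $-T^{-1}\log e_T(\mu)$.

Uniform sampling draws $\lfloor T/K\rfloor$ samples per arm and returns the largest sample mean, breaking ties by index. Its error lies between $\Phi\big(-\Delta\sqrt{\lfloor T/K\rfloor/2}\big)$ and $K-1$ times this value. Its exponent is therefore $\Delta^2/(4K)$.

## 3. The Loser Sign Rule and Its Price

We first recall the known sufficient condition, specialized to sample means. It holds for general reward distributions and stopping times.

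**Proposition 1** (Theorem 2 in Shin et al., 2020). *Let $C$ be an event of positive probability determined by the data at the stopping time. Suppose that $N_k\ge1$, that arm $k$ has finite mean $\nu_k$, and that $\mathbb E\big[N_k^{-1}\sum_{i\le N_k}|X_{i,k}|\,\big|\,C\big]<\infty$. If $\mathbf 1(C)/N_k$ is nonincreasing in each entry of column $k$, then $\mathbb E[\hat\mu_k\mid C]\le\nu_k$. If it is nondecreasing, the inequality is reversed.*

**Definition 2.** An algorithm is *loser-monotone* if, for all $j\ne k$, the function $\mathbf 1(\kappa=j)/N_k$ is nonincreasing in each entry of column $k$, for all values of $W$ and of the other entries.

By Proposition 1, a loser-monotone algorithm obeys the loser sign rule. Uniform sampling is an example.

### 3.1 A Lower Bound from the Sign Alone

**Theorem 2.** *For every algorithm with budget $T$ and spoiler bias $\beta$, and every instance $\mu$,*

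$$
e_T(\mu)\ \ge\ \frac{1}{K^2T^{K-2}}\exp\Big(-\frac{T\Delta^2}{2(1+\sqrt{K-1})^2}-\Delta\sqrt T-\beta T\sum_{k\ge3}\Delta_k\Big).
$$

Taking logarithms and limits gives the following.

**Corollary 3.** *Consider a sequence of algorithms with spoiler biases $\beta_T$. If $\beta_T\to0$, then on every instance*

$$
\overline I(\mu)\le\frac{\Delta^2}{2(1+\sqrt{K-1})^2}<2\cdot\frac{\Delta^2}{4K}.
$$

*In general, for every instance,*

$$
\liminf_{T\to\infty}\beta_T\ \ge\ \frac1{\sum_{k\ge3}\Delta_k}\Big(\underline I(\mu)-\frac{\Delta^2}{2(1+\sqrt{K-1})^2}\Big).
$$

The reason is as follows. Adaptive sampling helps because poor arms free up samples for the comparison of the two best arms. Making a third arm worse therefore makes the second-best arm exponentially *less* likely to win. The loser sign rule allows this probability to fall by a factor of at most $T$.

### 3.2 The Exact Price of Monotonicity

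**Theorem 4.** *Let $n=\lceil T/K\rceil$. For every loser-monotone algorithm with budget $T$ and every instance $\mu$,*

$$
e_T(\mu)\ \ge\ \Phi\Big(-\Delta\sqrt{n/2}-2\sqrt{\log\big(K(2n+1)\big)}\Big).
$$

*Consequently, every sequence of such algorithms has $\overline I(\mu)\le\Delta^2/(4K)$. Uniform sampling attains this bound on all instances simultaneously.*

The theorem allows randomization, early stopping and fully sequential sampling. It shows that Proposition 1 cannot sign all the losers' biases for any algorithm that improves on the exponent of uniform sampling, even on a single instance. This includes the dominating designs of Imbens et al. (2025).

The proof is combinatorial. It shows that a loser-monotone algorithm can always be misled by moving at most $2n$ rewards, each by $\Delta/2$.

### 3.3 The Factor Two Is Sharp

Fix an integer $\ell\ge1$ with $r:=32\ell+2<K$. Put

$$
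n=\Big\lfloor\frac{T-2K}{K+9\ell r}\Big\rfloor,\qquad\gamma=n^{-1/4}.
$$

For large $T$, the following algorithm is well defined and uses at most $T$ samples.

1. **Screening.** From each arm draw one sample $Y_k$, and then $n$ samples with average $R_k$. The $r$ arms with the largest $R_k$ form the set $F$ of finalists. Let $\tau=\max_{k\notin F}R_k$.
2. **Scoring.** From each finalist draw $\ell n$ samples with average $V_k$, and then $8\ell n$ samples with average $U_k$. Its score is $s_k=\min\{R_k,V_k+\gamma\}$.
3. **Choosing.** If some finalist has $s_k>\tau$, choose the finalist with the largest score. Otherwise choose the finalist with the largest $U_k$.
4. **Padding.** Draw one more sample from each loser with $Y_k>0$. Draw one more from the winner if $Y_\kappa\le0$.

**Theorem 5.** *There is $T_0=T_0(K,\ell)$ such that, for all $T\ge T_0$, all $\nu\in[0,1]^K$ and all $j\ne k$, this algorithm has*

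$$
b_{jk}(\nu)<0<b_{jj}(\nu).
$$

*On every instance,*

$$
\underline I(\mu)\ge\frac{\Delta^2}{2(1+1/\ell)(K+306\ell^2)}.
$$

*For $K\ge200$ and $\ell=\lfloor K^{1/3}\rfloor$, the right side is $(1-O(K^{-1/3}))\Delta^2/(2K)$.*

The algorithm imitates the monotone rule that chooses the largest score among *all* arms, which it cannot afford to evaluate. The imitation fails with negligible probability, even conditionally on an exponentially unlikely winner. The padding step adds a small bias of the correct sign that outweighs these failures. We have not optimized the constants.

Screening down to a small set of finalists is how Hassidim et al. (2020) obtain the analogous constant in PAC learning of a best arm. The capped score is borrowed from the analysis of Pandora's box by Kleinberg et al. (2016). What is new in Theorem 5 is the exact control of all $K^2$ conditional signs.

## 4. Applications

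### 4.1 Sequential Halving

For three arms, sequential halving draws $m_1=\lfloor T/6\rfloor$ samples per arm and drops the worst. It then compares the other two on $m_2=\lfloor T/4\rfloor$ fresh samples each. The reversal in the Introduction persists for Gaussian arms and large budgets.

**Proposition 6.** *For sequential halving with $\nu=(\Delta,0,0)$ and fixed $\Delta>0$,*

$$
\lim_{T\to\infty}\mathbb E_\nu[\hat\mu_3-\nu_3\mid\kappa=2]=\frac{2\Delta}{15}.
$$

This is consistent with Shin et al. (2020), whose result averages over $\kappa=1$ and $\kappa=2$. It shows that the averaging cannot be removed.

### 4.2 Successive Rejects

Let $\Lambda_K=\frac12+\sum_{i=2}^K\frac1i$. In phase $s=1,\dots,K-1$, successive rejects brings each surviving arm to $n_s=\big\lceil\frac{T-K}{\Lambda_K(K+1-s)}\big\rceil$ samples and drops the one with the smallest sample mean.

**Corollary 7.** *For every $K\ge3$, successive rejects has $\liminf_{T\to\infty}\beta_T>0$.*

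### 4.3 Fixed Confidence

The hard budget is essential to our lower bounds. To see this, we modify successive elimination (Even-Dar et al., 2006) so that its confidence intervals are nested.

Given $\delta\in(0,1)$, let $\epsilon_s=2^{-s}$ and $n_s=\lceil2\epsilon_s^{-2}\log(4Ks^2/\delta)\rceil$. In round $s=1,2,\dots$:

- Bring each active arm to $n_s$ samples, with average $\bar X_{k,s}$.
- Set $c_{k,1}=\bar X_{k,1}$. For $s\ge2$, let $c_{k,s}$ be the point of $[c_{k,s-1}-3\epsilon_s,\ c_{k,s-1}+3\epsilon_s]$ nearest to $\bar X_{k,s}$.
- Eliminate arm $k$ if $c_{k,s}+6\epsilon_s<c_{i,s}$ for some active arm $i$. When one arm remains, stop and return it.

Here $\{\kappa=j\}$ is the event that the algorithm stops and returns $j$.

**Proposition 8.** *Let the arms be 1-sub-Gaussian, with means in $[0,1]$ and a unique best arm. The algorithm is loser-monotone. Given any winner of positive probability, every loser has nonpositive bias and the winner has nonnegative bias. With probability at least $1-\delta$, the algorithm returns the best arm after*

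$$
O\Big(\sum_{k\ge2}\Delta_k^{-2}\log\frac{K\log(e/\Delta_k)}{\delta}\Big)
$$

*samples.*

On $\mu=(1,1-K^{-1/2},0,\dots,0)$ this is $O(K\log(K/\delta))$ samples. On the same Gaussian instance, Theorem 2 shows that a fixed-budget algorithm obeying the loser sign rule needs $T\ge(2-o(1))K^2\log(1/\delta)$ to reach error $\delta$, as $\delta\to0$. Without a sign constraint, fixed budget is no harder than fixed confidence up to logarithmic factors (Balagopalan et al., 2026). Under the loser sign rule, the two are separated by a factor of order $K$.

## 5. Summary

The negative bias of an arm given that it loses does not extend to conditioning on the identity of the winner. For Gaussian arms and a fixed budget, requiring this extension limits the gain over uniform sampling to a factor of two in the error exponent. This factor is sharp as $K\to\infty$. Requiring the monotonicity condition of Shin et al. (2020) removes the gain entirely.

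Two questions remain open.

- For fixed $K$, we have not determined the best exponent under the loser sign rule. Theorems 2 and 5 match only as $K\to\infty$.
- The reversal guaranteed by Corollary 3 may involve an unlikely winner, as it does in Proposition 6. We do not know whether every efficient algorithm must also have a reversal given a likely winner.

## References

- Audibert, J.-Y., Bubeck, S., and Munos, R. (2010). Best arm identification in multi-armed bandits. *COLT*.
- Balagopalan, K., Li, Y., Zhao, Y., Nguyen, T., Daitche, A., Nassif, H., and Jun, K.-S. (2026). Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972.
- Barrier, A., Garivier, A., and Stoltz, G. (2023). On best-arm identification with a fixed budget in non-parametric multi-armed bandits. *ALT*.
- Carpentier, A. and Locatelli, A. (2016). Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*.
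- Degenne, R. (2023). On the existence of a complexity in fixed budget bandit identification. *COLT*.
- Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7.
- Goldberger, M. (2026). Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.
- Hassidim, A., Kupfer, R., and Singer, Y. (2020). An optimal elimination algorithm for learning a best arm. arXiv:2006.11647.
- Imbens, G., Qin, C., and Wager, S. (2025). Admissibility of completely randomized trials: a large-deviation approach. arXiv:2506.05329.
- Karnin, Z., Koren, T., and Somekh, O. (2013). Almost optimal exploration in multi-armed bandits. *ICML*.
- Kleinberg, R., Waggoner, B., and Weyl, E. G. (2016). Descending price optimally coordinates search. *EC*.
- Mishra, D. and Quadir, A. (2014). Non-bossy single object auctions. *Economic Theory Bulletin*, 2.
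- Nie, X., Tian, X., Taylor, J., and Zou, J. (2018). Why adaptively collected data have negative bias and how to correct for it. *AISTATS*.
- Shin, J., Ramdas, A., and Rinaldo, A. (2019). Are sample means in multi-armed bandits positively or negatively biased? *NeurIPS*.
- Shin, J., Rinaldo, A., and Ramdas, A. (2020). On conditional versus marginal bias in multi-armed bandits. *ICML*. arXiv:2002.08422.
- Wang, L., Chen, Y., and Lu, J. (2026). Sharp characterization of bias in post-bandit inference. arXiv:2608.01069.
- Whitehead, J. (1986). On the bias of maximum likelihood estimation following a sequential test. *Biometrika*, 73.

# Supplementary Material

## A. Proofs

### A.1 Proof of Theorem 2

Writing a bias as the derivative of an expected reciprocal sample size is a classical device in sequential analysis (see Whitehead, 1986). We need the following version. Define $\phi_{jk}(\nu)=\mathbb E_\nu[\mathbf 1(\kappa=j)/N_k]$.

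**Lemma 9.** *For all $j,k\in[K]$,*

$$
\frac{\partial\phi_{jk}}{\partial\nu_k}(\nu)=\mathbb P_\nu(\kappa=j)\,b_{jk}(\nu).
$$

*Proof.* The variable $h=\mathbf 1(\kappa=j)/N_k$ is a bounded function of $W$ and the first $T$ rows of the table. Differentiating their Gaussian density gives

$$
\frac{\partial\phi_{jk}}{\partial\nu_k}=\sum_{i=1}^T\mathbb E_\nu[h\,(X_{i,k}-\nu_k)].
$$

The product $h\,\mathbf 1(N_k<i)$ does not depend on the unread entry $X_{i,k}$. We may therefore insert $\mathbf 1(i\le N_k)$ in the $i$-th term. The sum becomes $\mathbb E_\nu[\mathbf 1(\kappa=j)(\hat\mu_k-\nu_k)]$. ∎

**Step 1: lowering a loser.** Since $1\le N_k\le T$, we have $\phi_{jk}(\nu)\le\mathbb P_\nu(\kappa=j)\le T\phi_{jk}(\nu)$. For $k\ne j$, Lemma 9 then gives $\partial\phi_{jk}/\partial\nu_k\le\beta T\phi_{jk}$ on $[0,1]^K$.

Let $\nu,\nu'\in[0,1]^K$, where $\nu'$ is obtained from $\nu$ by lowering coordinate $k$ by $d\ge0$. Integrating the differential inequality yields

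$$
\mathbb P_{\nu'}(\kappa=j)\ \ge\ \phi_{jk}(\nu')\ \ge\ e^{-\beta Td}\phi_{jk}(\nu)\ \ge\ T^{-1}e^{-\beta Td}\,\mathbb P_\nu(\kappa=j).\tag{1}
$$

**Step 2: a hard mean vector.** Put

$$
u=\frac{\Delta}{1+\sqrt{K-1}},\qquad v=u\sqrt{K-1},\qquad x=\mu_2+u=\mu_1-v.
$$

Let $\lambda=(x,\dots,x)$. For $i\ne j$, let $\nu^{ij}$ have $\mu_1$ in coordinate $i$, $\mu_2$ in coordinate $j$, and $x$ elsewhere. Let $\iota$ be the least sampled loser, with ties broken by index, and let $D_k=\sum_{s\le N_k}(X_{s,k}-x)$.

The likelihood ratio of the observed data gives

$$
\sum_{i\ne j}\mathbb P_{\nu^{ij}}(\iota=i,\kappa=j)=\mathbb E_\lambda\exp\Big(vD_\iota-uD_\kappa-\frac{v^2N_\iota+u^2N_\kappa}{2}\Big).\tag{2}
$$

By the choice of $\iota$,

$$
v^2N_\iota+u^2N_\kappa=u^2\big((K-1)N_\iota+N_\kappa\big)\le u^2T.
$$

Under $\lambda$, each $D_k$ is the terminal value of a martingale, and $\mathbb E_\lambda D_k^2=\mathbb E_\lambda N_k$. Hence

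$$
\mathbb E_\lambda|vD_\iota-uD_\kappa|\le(u+v)\Big(\sum_k\mathbb E_\lambda D_k^2\Big)^{1/2}\le\Delta\sqrt T.
$$

By Jensen's inequality, (2) is at least $\exp(-u^2T/2-\Delta\sqrt T)$. Some pair $i\ne j$ therefore satisfies

$$
\mathbb P_{\nu^{ij}}(\kappa=j)\ge K^{-2}\exp\big(-u^2T/2-\Delta\sqrt T\big).
$$

**Step 3: moving to $\mu$.** Lower the other $K-2$ coordinates of $\nu^{ij}$ from $x$ to $\mu_3,\dots,\mu_K$, one at a time. Apply (1) at each step, with $d=x-\mu_k\le\Delta_k$. The final vector is a relabeling of $\mu$ under which $\kappa=j$ is an error. This proves the theorem. ∎

### A.2 Proof of Theorem 4

Let $c$ be a map from tables to $[K]$, computed by a deterministic procedure that reads columns from the top and reads at most $T$ entries. Assume:

> **(P)** Lowering entries outside the winner's column does not change the winner.

This is related to non-bossiness in auction theory, where Mishra and Quadir (2014) show that non-bossy implementable rules rank the bidders by scores. The ordering in Case 2 below is an elementary form of that idea.

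We use two further facts.

> **(P′)** If only column $k$ is raised, the winner either stays the same or becomes $k$.
>
> **(R)** If two tables differ only in column $k$, agree in its first $p$ entries, and have different winners, then at least $p+1$ entries of column $k$ are read on each.

Fact (P′) follows by lowering the column again and applying (P). Fact (R) holds because the two runs would otherwise coincide.

Let $z=(\mu_1+\mu_2)/2$. Let $H_p$ be the column with $p$ entries equal to $z$, followed by entries equal to $\mu_1$. Let $L_q$ be the column with $q$ entries equal to $z$, followed by entries equal to $\mu_2$. Entrywise, $L_q\le L_{q+1}\le H_p$ for all $p,q\ge0$.

For $i\ne j$, let $m^{ijpq}$ be the table with $H_p$ in column $i$ and $L_q$ in column $j$. Its other columns are constant, equal to $\mu_3,\dots,\mu_K$ in order.

**Lemma 10.** *Let $n=\lceil T/K\rceil$. There are $i\ne j$ and $p,q\ge0$ with $p+q\le2n$ such that $c(m^{ijpq})=j$.*

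*Proof.* Suppose not. By (P), the following then holds.

> **(A)** If all entries of a table are at least $\mu_2$, one column is $H_p$, another is $L_q$, and $p+q\le2n$, then the latter column does not win.

Let $j$ be the winner when all columns equal $L_n$. Let $x(q,p)$ be the table with $L_q$ in column $j$ and $L_p$ in every other column. Consider the sequence

$$
x(n,n),\ x(n-1,n),\ x(n-1,n+1),\ x(n-2,n+1),\ \dots,\ x(0,2n).
$$

Let $x=x(q,p)$ be the last table in this sequence on which $j$ wins. Then $p\ge n$ and $p+q\in\{2n-1,2n\}$. By (P′) and (A),

$$
\text{replacing any one column }k\ne j\text{ of }x\text{ by }H_p\text{ makes }k\text{ the winner.}\tag{3}
$$

In each of the two cases below, we find a table on which the number of entries read is at least

$$
(2n-p)+(K-1)(p+1)\ \ge\ Kn+K-1\ >\ T,\tag{4}
$$

which is a contradiction.

*Case 1: $p+q=2n$.* By (3) and (R), at least $p+1$ entries of each column $k\ne j$ are read on $x$. At least $q$ entries of column $j$ are read as well. This is trivial if $q=0$. Otherwise it follows from (R), because the next table $x(q-1,p)$ has a different winner. This gives (4).

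*Case 2: $p+q=2n-1$.* The next table $x(q,p+1)$ has a winner $l\ne j$. To *promote* a column of $x$ means to replace it as follows:

- column $j$ by $H_q$;
- column $l$ by $L_{p+1}$;
- any other column by $H_p$.

Write $c(S)$ for the winner when the columns in $S$ are promoted. Then $c(\varnothing)=j$. Also $c(\{k\})=k$ for every $k$. For $k=j$ this is (P′), for $k=l$ it is (P) applied to $x(q,p+1)$, and for the other arms it is (3).

For nonempty $S$ we have $c(S)\in S$. Otherwise (P) would give $c(\{k\})=c(S)\ne k$ for any $k\in S$. We can therefore enumerate the arms by

$$
w_s=c\big([K]\setminus\{w_1,\dots,w_{s-1}\}\big),\qquad s=1,\dots,K.
$$

Let $w=w_K$. By (P), $c(\{k,w\})=k$ for every $k\ne w$. Since $q+(p+1)=2n$, (A) gives $c(\{j,l\})\ne l$. Hence $w\ne j$.

Consider the table in which only $w$ is promoted, so that $w$ wins. Undoing this promotion changes the winner to $j$. Promoting any other column $k$ changes the winner to $k$. By (R), at least $q+1=2n-p$ entries of column $j$ are read on this table, and at least $p+1$ entries of every other column. This gives (4). ∎

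*Proof of Theorem 4.* A loser-monotone algorithm satisfies (P) for each value of $W$. Indeed, if $\mathbf 1(\kappa=j)/N_k$ is positive, it stays positive when an entry of column $k\ne j$ is lowered, and only the first $T$ rows matter.

Let $Z$ be a table of independent standard normal variables. For each value of $(Z,W)$, Lemma 10 applies to $c(m)=\kappa(m+Z,W)$. There are at most $Q=K^2(2n+1)^2$ quadruples $(i,j,p,q)$, so one of them satisfies

$$
\mathbb P\big(\kappa(m^{ijpq}+Z,W)=j\big)\ge1/Q.
$$

The table $m^{ij00}$ is the table of means of a relabeling of $\mu$ in which arm $i$ is best. Its Euclidean distance from $m^{ijpq}$ is $\sqrt{p+q}\,\Delta/2\le\Delta\sqrt{n/2}$.

By the Neyman–Pearson lemma, if the mean of a standard Gaussian vector is shifted by a distance $d$, an event of probability $a$ retains probability at least $\Phi(\Phi^{-1}(a)-d)$. This remains true for events that also involve the independent variable $W$. Therefore

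$$
e_T(\mu)\ge\Phi\big(\Phi^{-1}(1/Q)-\Delta\sqrt{n/2}\big).
$$

The bound $\Phi^{-1}(1/Q)\ge-\sqrt{2\log Q}$ gives the first claim. The second follows from $-\log\Phi(-t)\sim t^2/2$ as $t\to\infty$. ∎

### A.3 Proof of Theorem 5

Use the table to define $Y_k,R_k,V_k,U_k$ and $s_k$ for all arms, whether or not they are observed. The variables $Y_k,R_k,V_k,U_k$, $k\in[K]$, are independent, and ties have probability zero. Define

$$
\kappa^*=\arg\max_{k\in[K]}s_k,\qquad p_j=\mathbb P_\nu(\kappa^*=j),\qquad B=\Big\{\max_{k\in F}s_k\le\tau\Big\}.
$$

Arms outside $F$ have $s_k\le R_k\le\tau$. Hence $\kappa=\kappa^*$ outside $B$.

**Gaussian tail bounds.** For $t,d\ge0$,

$$
\bar\Phi(t+d)\le e^{-d^2/2}\,\bar\Phi(t),\qquad\bar\Phi(t)\ge\tfrac13e^{-t^2}.\tag{5}
$$

Both follow by integrating the density, using $s^2+d^2\le(s+d)^2\le2s^2+2d^2$ for $s,d\ge0$.

Let $R\sim N(a,1/n)$, and let $S$ be normal with mean $a$ and variance at most $1/n$. By (5),

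$$
\mathbb P(S\le y)\le\mathbb P(R\le y)\le e^{-n(t-y)^2/2}\,\mathbb P(R\le t)\qquad\text{if }y\le t\le a.\tag{6}
$$

Moreover, for every value of $a$,

$$
\mathbb P(R>t)\,\mathbb P(S\le y)\le e^{-n(t-y)^2/8}\,\mathbb P(R\le t)\qquad\text{if }y\le t.\tag{7}
$$

Indeed, if $a\le(t+y)/2$, then $\mathbb P(R>t)\le\frac12e^{-n(t-y)^2/8}$ and $\mathbb P(R\le t)\ge\frac12$. Otherwise, apply (6) with $(t+y)/2$ in place of $t$.

**Lemma 11.** *Let $\varepsilon=7K2^Ke^{-\sqrt n/8}$. For all $\nu\in\mathbb R^K$ and all $j$,*

$$
\mathbb P_\nu(B,\ \kappa^*=j)+\mathbb P_\nu(B,\ \kappa=j)\le\varepsilon\,p_j.
$$

*Proof.* On $B$, every finalist $l$ has $s_l=V_l+\gamma\le\tau<R_l$.

*First term.* Condition on $s_j=t$. On $B\cap\{\kappa^*=j\}$, all other scores are below $t$, and some $l\ne j$ has $R_l-V_l>\gamma$ and $V_l\le t-\gamma$. For each $l$,

$$
\mathbb P(R_l-V_l>\gamma,\ V_l\le t-\gamma)\le e^{-n\gamma^2/4}\,\mathbb P(R_l\le t)\le e^{-n\gamma^2/4}\,\mathbb P(s_l\le t).
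$$

For $t\le\nu_l$, the first inequality follows from (6). For $t>\nu_l$, it follows from $\mathbb P(R_l-V_l>\gamma)\le\frac12e^{-n\gamma^2/4}$ and $\mathbb P(R_l\le t)\ge\frac12$.

Multiply by $\prod_{k\ne j,l}\mathbb P(s_k\le t)$, sum over $l$, and integrate over $t$. This gives

$$
\mathbb P_\nu(B,\kappa^*=j)\le Ke^{-n\gamma^2/4}p_j.
$$

*Second term.* Fix a set $A\ni j$ of size $r$ and an arm $i\notin A$. Let

$$
E=B\cap\{\kappa=j,\ F=A,\ \tau=R_i\}.
$$

Condition on $R_i=t$ and $U_j=y$. The event $E$ requires $R_j>t$, and $R_l\le t$ for all $l\notin A\cup\{i\}$. For each $l\in A\setminus\{j\}$, it also requires

$$
R_l>t,\qquad V_l\le t-\gamma,\qquad U_l\le y.
$$

By (7), these three conditions have joint probability at most

$$
\mathbb P(R_l\le t)\,\min\big\{e^{-n\gamma^2/8},\ e^{-n(t-y)_+^2/8}\big\}.
$$

Use the first bound for one such $l$, and the second for the other $r-2=32\ell$. Averaging over $U_j$ gives

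$$
\mathbb P(E\mid R_i=t)\le e^{-n\gamma^2/8}\ \mathbb E\big[e^{-4\ell n(t-U_j)_+^2}\big]\ \mathbb P(R_j>t)\prod_{l\ne i,j}\mathbb P(R_l\le t).
$$

Let $d=(t-\nu_j)_+$. The variances of $U_j$ and $V_j$ are $1/(8\ell n)$ and $1/(\ell n)$. By (5),

$$
\mathbb E\big[e^{-4\ell n(t-U_j)_+^2}\big]\le\mathbb P(U_j>\nu_j+d/2)+e^{-\ell nd^2}\le2e^{-\ell nd^2}\le6\,\mathbb P(V_j>t).
$$

If $R_j>t$, $V_j>t$ and $R_l\le t$ for all $l\ne j$, then $\kappa^*=j$. Therefore

$$
\mathbb P(E\mid R_i=t)\le6e^{-n\gamma^2/8}\,\mathbb P(\kappa^*=j\mid R_i=t).
$$

Integrate over $t$ and sum over the at most $K2^K$ pairs $(A,i)$. Since $n\gamma^2=\sqrt n$, the lemma follows. ∎

**The signs.** Let $\nu\in[0,1]^K$. By Lemma 9, it suffices to find the sign of $\partial\phi_{jk}/\partial\nu_k$.

Let $M_k=1+n+9\ell n\,\mathbf 1(k\in F)$ be the sample size before padding. Put

$$
w(M,\pi)=\frac{1-\pi}{M}+\frac{\pi}{M+1}.
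$$

Integrating out $Y_k$ gives $\phi_{jk}=\mathbb E_\nu[\mathbf 1(\kappa=j)\,w(M_k,\pi)]$, where $\pi=\Phi(\nu_k)$ for $k\ne j$ and $\pi=\Phi(-\nu_j)$ for $k=j$. Hence

$$
\frac{\partial\phi_{jk}}{\partial\nu_k}=\mp\varphi(\nu_k)\,\mathbb E_\nu\Big[\frac{\mathbf 1(\kappa=j)}{M_k(M_k+1)}\Big]+\mathbb E_\nu\big[\mathbf 1(\kappa=j)\,w(M_k,\pi)\,G_k\big],\tag{8}
$$

with the minus sign for $k\ne j$ and the plus sign for $k=j$. Here

$$
G_k=n(R_k-\nu_k)+\ell n(V_k-\nu_k)+8\ell n(U_k-\nu_k)
$$

is a centered normal variable with variance at most $T$.

The first term of (8) has the desired sign. By Lemma 11, its magnitude is at least $\varphi(1)(1-\varepsilon)p_j/T^2$.

In the second term, we replace $\kappa$ by $\kappa^*$.

- Suppose $k\ne j$. Then $\mathbf 1(\kappa^*=j)\,w(M_k,\pi)$ is nonincreasing in each of $R_k,V_k,U_k$. Apply Chebyshev's association inequality to each of these variables, conditionally on all the others. The modified term is nonpositive.
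- Suppose $k=j$. On $\{\kappa=j\}$, $M_j$ equals the constant $1+n+9\ell n$, and we substitute this constant before replacing $\kappa$. Since $\mathbf 1(\kappa^*=j)$ is nondecreasing in $R_j,V_j,U_j$, the modified term is nonnegative.

Since $0\le w\le1$, Lemma 11 bounds the error of the replacement by

$$
T^2\varepsilon p_j+\mathbb E\big[|G_k|\,\mathbf 1(|G_k|>T^2)\big]\le T^2\varepsilon p_j+\sqrt T\,e^{-T^3/2}.
$$

By (5), and because $\nu\in[0,1]^K$,

$$
p_j\ge\mathbb P\big(R_j>1,\ V_j>1,\ R_l\le1\text{ for all }l\ne j\big)\ge\tfrac19\,2^{-K}e^{-T}.
$$

As $n$ grows linearly in $T$, the error is $o(p_j/T^2)$, uniformly in $\nu\in[0,1]^K$. For large $T$, the derivative (8) therefore has the strict sign of its first term.

**The exponent.** Let $i$ be the best arm in a relabeling of $\mu$, and let $j\ne i$. If $\kappa^*=j$, then $V_j+\gamma>R_i$ or $V_j>V_i$. Both $V_j-R_i$ and $V_j-V_i$ have mean at most $-\Delta$ and variance at most $(1+1/\ell)/n$. Once $\gamma<\Delta$, Lemma 11 gives

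$$
\mathbb P(\kappa=j)\le(1+\varepsilon)p_j\le(1+\varepsilon)\exp\Big(-\frac{n(\Delta-\gamma)^2}{2(1+1/\ell)}\Big).
$$

Sum over $j\ne i$. The claim follows because $\gamma\to0$, $n/T\to1/(K+9\ell r)$ and $9\ell r\le306\ell^2$. ∎

### A.4 Proofs of Proposition 6 and Corollary 7

*Proof of Proposition 6.* Let $R_1,R_2,R_3$ be the first-round averages, and let $\bar R$ be their mean. Put

$$
D=\frac{R_2+R_3}{2}-R_1\sim N\Big(-\Delta,\frac{3}{2m_1}\Big).
$$

The variables $\bar R$, $D$ and $R_2-R_3$ are independent. Arm 1 is dropped on the event $A=\{D>|R_2-R_3|/2\}$. For every $\eta>0$,

$$
\mathbb P(D>\eta)\,\mathbb P(|R_2-R_3|<2\eta)\le\mathbb P(A)\le\mathbb P(D>0).
$$

Hence $\mathbb P(A)=\exp(-(1+o(1))T\Delta^2/18)$. Moreover,

$$
0\le\mathbb E[D\mid A]\le\eta+\frac{\mathbb E[D\,\mathbf 1(D>\eta)]}{\mathbb P(A)}=\eta+o(1),
$$

so $\mathbb E[D\mid A]\to0$. By the symmetry of arms 2 and 3, and the identity $(R_2+R_3)/2=\bar R+D/3$, we get $\mathbb E[R_3\mid A]\to\Delta/3$.

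On $A$, the final compares two identical arms using fresh samples. Arm 2 wins with probability $1/2$, independently of the first round. Given this, the second-round average of arm 3 has mean $-1/\sqrt{\pi m_2}\to0$. Since $m_1/(m_1+m_2)\to2/5$,

$$
\mathbb E[\hat\mu_3\mid A,\ \kappa=2]\to\frac25\cdot\frac\Delta3.
$$

On $A^c\cap\{\kappa=2\}$, we have $\hat\mu_3=R_3$, and arm 2 must beat arm 1 in the final. Given the first round, this has probability at most $e^{-m_2\Delta^2/4}=\exp(-(1+o(1))T\Delta^2/16)$. This event therefore contributes $o(\mathbb P(A))$ to both $\mathbb P(\kappa=2)$ and $\mathbb E[\hat\mu_3\mathbf 1(\kappa=2)]$. ∎

*Proof of Corollary 7.* Take $\mu=(1,1-\Delta,0,\dots,0)$ with $\Delta=1/(1+\sqrt{K/2})$, so that $(1-\Delta)^2/K=\Delta^2/2$.

If one of the two best arms is dropped before the last phase, then in some phase its average is at most that of a zero-mean arm. Otherwise an error requires the best arm to lose the last phase. A union bound gives

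$$
e_T(\mu)\le2K^2e^{-n_1(1-\Delta)^2/4}+e^{-n_{K-1}\Delta^2/4}.
$$

Thus $\underline I(\mu)\ge\Delta^2/(8\Lambda_K)$. By Corollary 3, it remains to check that $4\Lambda_K<K+2\sqrt{K-1}$. At $K=3$ this reads $16/3<3+2\sqrt2$. When $K$ increases by one, the left side grows by $4/(K+1)\le1$ and the right side grows by more than $1$. ∎

### A.5 Proof of Proposition 8

Use the table to define $c_{k,s}$ for all arms and rounds. By induction, $c_{k,s}$ is a nondecreasing function of column $k$ alone. Since $|c_{k,s}-c_{k,s-1}|\le3\epsilon_s$, it has a limit $c_{k,\infty}$ with $|c_{k,\infty}-c_{k,s}|\le3\epsilon_s$.

**Monotonicity.** If $c_{i,s}-c_{k,s}>6\epsilon_s$, then the corresponding inequality holds in every later round, and $c_{i,\infty}>c_{k,\infty}$. An arm that maximizes $c_{\cdot,s}$ over all of $[K]$ is therefore still active in round $s$. It follows that arm $k$ is eliminated in round

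$$
\rho_k=\inf\Big\{s:\ c_{k,s}+6\epsilon_s<\max_{i\ne k}c_{i,s}\Big\}.
$$

This round is nondecreasing in column $k$ and nonincreasing in the other columns. It is finite exactly when $c_{k,\infty}<\max_ic_{i,\infty}$. Hence

$$
\{\kappa=j\}=\{c_{j,\infty}>c_{k,\infty}\text{ for all }k\ne j\}.
$$

On this event, $N_k=n_{\rho_k}$ for $k\ne j$, and $N_j=\max_{k\ne j}n_{\rho_k}$. Thus $\mathbf 1(\kappa=j)/N_k$ is nonincreasing in column $k$ when $k\ne j$, and nondecreasing in column $j$ when $k=j$.

Proposition 1 now gives the signs. Its integrability condition holds because $\sup_m m^{-1}\sum_{i\le m}|X_{i,k}|$ is integrable, by Doob's $L^2$ inequality for reverse martingales.

**Sample complexity.** By a union bound, with probability at least $1-\sum_s\delta/(2s^2)\ge1-\delta$, every $\bar X_{k,s}$ is within $\epsilon_s$ of its mean. On this event consecutive averages differ by at most $3\epsilon_s$, so $c_{k,s}=\bar X_{k,s}$ throughout.

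The best arm is then never eliminated. An arm with gap $\Delta_k$ is eliminated no later than the first round in which $8\epsilon_s<\Delta_k$. The winner receives as many samples as the last loser. Summing the corresponding values of $n_s$ proves the bound. ∎
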